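\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,mathtools,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pup}{p_{\mathrm{up}}}
\newcommand{\pdown}{p_{\mathrm{down}}}
\newcommand{\coef}{\mathsf{coef}}
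\DeclareMathOperator{\dist}{\mathsf{dist}}
\DeclareMathOperator{\vol}{\mathsf{vol}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\pr}{\mathbb{P}}

\title{Sandwiching Polynomials for Geometric Concepts\\ from a Nonnegative Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klivans, Stavropoulos, and Vasilyan proved that concepts with low intrinsic dimension and smooth boundary have low-degree sandwiching polynomials under every strictly subexponential distribution. Their proof passes through Lipschitz functions and invokes two results from approximation theory: the multivariate Jackson theorem and a bound on the coefficients of bounded polynomials.

We give a short, self-contained proof that needs none of these. The polynomials come from one explicit formula, the integral of a nonnegative polynomial over a neighborhood of a label class. The pointwise inequalities follow from nonnegativity, and the only approximation result we use is Taylor's theorem for $\sin t$. The proof also improves the bound. Under the Gaussian, for intrinsic dimension $k$, boundary smoothness $\sigma$, and $\mathcal L_1$ error $\eps$, the degree drops from $\widetilde O(\sigma^2k^3/\eps^4)$ to $\widetilde O(\sigma^2k^2/\eps^2)$.
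\end{abstract}

\section{Introduction}

Many algorithms in learning theory are analyzed by replacing the target concept $f$ with a low-degree polynomial that is close to it on average. When the input distribution cannot be trusted, closeness on average is not enough. One asks instead for two polynomials that are close to each other on average and satisfy
\[
\pdown(\x)\le f(\x)\le\pup(\x)\qquad\text{for all }\x.
\]
Such \emph{sandwiching polynomials} characterize fooling by moment matching \cite{Baz09,GKK23}. They also yield algorithms for testable learning \cite{GKK23} and for learning with distribution shift \cite{CKK24,GSSV24}.

Klivans, Stavropoulos, and Vasilyan \cite{KSV26} found a general sufficient condition for their existence. Suppose that $f$ depends on only $k$ directions, that a random input is within distance $\rho$ of the opposite label with probability at most $\sigma\rho$, and that the input has strictly subexponential tails. Then degree polynomial in $k$ and $\sigma$ suffices. For functions of $k$ halfspaces, this was an exponential improvement over \cite{GOWZ10,GKK23}. Here we prove their theorem from first principles, by writing the polynomials down.

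\subsection{Our Results}

The quantity we bound is the following.

\begin{definition}[Sandwiching Degree]
Let $\D$ be a distribution over $\R^d$, let $\eps\in(0,1)$, and let $s\ge1$. Polynomials $\pdown,\pup$ are \emph{$(\eps,s)$-sandwiching} for $f:\R^d\to\{\pm1\}$ if $\pdown\le f\le\pup$ everywhere and
\[
\|\pup-\pdown\|_{\D,s}:=\Bigl(\E_{\x\sim\D}|\pup(\x)-\pdown(\x)|^s\Bigr)^{1/s}\le\eps .
\]
The \emph{$(\eps,s)$-sandwiching degree} $\ell(\eps,s)$ of a class is the least $\ell$ such that each of its members has such a pair of degree at most $\ell$.
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:intro}
Under a $\gamma$-strictly subexponential distribution, concepts with intrinsic dimension $k$ and $\sigma$-smooth boundary satisfy
\[
\ell(\eps,s)\le\widetilde O\left(\frac{\sigma k s}{(\eps/2)^{s}}\right)^{1+1/\gamma}.
\]
\end{theorem}

The bound in \cite[Theorems 1.2 and 3.2]{KSV26}, under the same hypotheses, is
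\begin{equation}\label{eq:ksv}
\ell(\eps,s)\le\widetilde O\left(\frac{\sigma k^{3/2}s}{(\eps/2)^{s+1}}\right)^{1+1/\gamma}.
\end{equation}
Theorem~\ref{thm:intro} implies it and saves a factor $\sqrt k/\eps$ inside the parentheses. Theorem~\ref{thm:main} makes the logarithm explicit and also recovers the coefficient bound of \cite{KSV26}. Table~\ref{tab} shows the effect on specific classes.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Concept Class} & \textbf{This Work} & \textbf{\cite{KSV26}}\\
\midrule
Intersections of $k$ halfspaces & $\widetilde O(k^2/\eps^{2s})$ & $\widetilde O(k^3/\eps^{2s+2})$\\
Functions of $k$ halfspaces & $\widetilde O(k^4/\eps^{2s})$ & $\widetilde O(k^5/\eps^{2s+2})$\\
Convex sets in $k$ dimensions & $\widetilde O(k^4/\eps^{2s})$ & $\widetilde O(k^5/\eps^{2s+2})$\\
Degree-$q$ PTFs in $k$ dimensions & $\widetilde O(q^6k^4/\eps^{2s})$ & $\widetilde O(q^6k^5/\eps^{2s+2})$\\
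\bottomrule
\end{tabular}
\caption{Bounds on $\ell(\eps,s)$ under the standard Gaussian, for constant $s$. For polynomial threshold functions (PTFs) and $s=1$, the stronger bound $\widetilde O(q^2/\eps^2)$ is known \cite{DK26}.}
\label{tab}
\end{table}

\subsection{Our Techniques}

\paragraph{Pointwise Bounds from Nonnegativity}
It is enough to bound the indicator of a set $A\subseteq\R^k$ from above, since we can do this for each of the two label classes. Take any nonnegative polynomial $K$ whose integral over a small ball around the origin is $1$. Integrate $K(\vu-\y)$ over all $\y$ near the part of $A$ that lies within radius $R$. The result is a nonnegative polynomial in $\vu$. It is at least $1$ on that part of $A$, because there the domain of integration contains a whole small ball around $\vu$. Adding an even power of $\|\vu\|/R$ covers the rest of $A$.

\paragraph{Choosing the Kernel}
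This upper bound is tight when $K$ has little mass outside the small ball. The function $(\sin\|\z\|/\|\z\|)^n$ decays like $\|\z\|^{-n}$, which beats the growth of volume in $\R^k$ once $n$ is a constant multiple of $k$. We make it a polynomial by replacing the sine with its Taylor polynomial. For even $n$ it stays nonnegative. The replacement costs one more copy of the same power of $\|\vu\|/R$, so the tails of the distribution enter through a single moment.

\paragraph{Comparison to \cite{KSV26}}
The original proof is the only one we know of. It first sandwiches $f$ between Lipschitz functions. Following \cite{CKLS25}, it approximates these on a ball by the multivariate Jackson theorem \cite{NS64} and controls the approximators outside the ball by a coefficient bound from \cite{BBGK18}. It then adds a polynomial that dominates them there, checks three regions, and bounds the tail by Cauchy--Schwarz. Lemma~\ref{lem:set} below replaces the Lipschitz step, both imported theorems, and the domination argument. The key difference is that our integral is never negative, so there is nothing to dominate. We keep three ideas from \cite{KSV26}: enlarging the label classes, adding a high power of the norm, and composing with the projection to $\R^k$.

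\subsection{Applications}

The results on learning and pseudorandomness in \cite[Section 5]{KSV26} use the main theorem only through its degree and coefficient bounds, so Theorem~\ref{thm:main} can be substituted in each. For instance, their testable learner runs in time $d^{\widetilde O(\ell)}$, and one may now take $\ell=\widetilde O(\sigma k/\eps)^{1+1/\gamma}$ in place of $\widetilde O(\sigma k^{3/2}/\eps^2)^{1+1/\gamma}$.

\subsection{Related Work}

\paragraph{Polynomial Kernels}
Convolution with a nonnegative kernel is a classical way to build approximating polynomials, and kernels given by even powers of a sine quotient go back to Jackson \cite{Jac30}. The construction closest to ours is due to Diakonikolas, Iakovidis, Kane, and Liu \cite{DIKL26}. They sandwich a univariate threshold under the Gaussian, with multiplicative error, starting from the convolution of an interval with a high power of $T_m(t)/t$, where $T_m$ is an odd Chebyshev polynomial. Our kernel is a radial analogue of theirs, with a truncated sine in the role of $T_m$. Our contribution is to show that such a kernel, normalized on a small ball, handles every subset of $\R^k$ at once and gives the full theorem of \cite{KSV26}.

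\paragraph{Pseudorandomness}
Jackson's theorem was used to sandwich halfspaces in \cite{DGJ10}, and its multivariate form was applied to functions of a few linear forms in \cite{BLY09}. Multivariate FT-mollification \cite{DKN10} smooths the target with a band-limited kernel, bounds the derivatives of the result, and then takes a Taylor polynomial. Our construction can be viewed as reversing that order. Truncating first, in one variable, preserves nonnegativity and requires no Fourier analysis or multivariate derivative bounds. Diakonikolas and Kane \cite{DK26} recently obtained near-optimal, dimension-free $\mathcal L_1$-sandwiching for Gaussian PTFs using the Ornstein--Uhlenbeck wave operator. Their result does not cover general concepts or distributions.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\B_r$ for the open ball of radius $r$ around the origin of $\R^k$. We set $\dist(\vu,A)=\inf_{\va\in A}\|\vu-\va\|$, which is $\infty$ if $A$ is empty. For a polynomial $p$, let $\|p\|_\coef$ be the $\ell_1$ norm of its vector of monomial coefficients. This norm satisfies $\|p_1p_2\|_\coef\le\|p_1\|_\coef\|p_2\|_\coef$. The next two definitions are those used in \cite{KSV26}.

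\begin{definition}[Smooth Boundary \cite{CKK24}]
For $f:\R^d\to\{\pm1\}$ and $\rho\ge0$, let $f^{+\rho}(\x)$ and $f^{-\rho}(\x)$ be the largest and smallest values of $f(\x+\z)$ over $\|\z\|\le\rho$. For $\sigma\ge1$, the boundary of $f$ is \emph{$\sigma$-smooth} under $\D$ if
\[
\pr_{\x\sim\D}\bigl[f^{+\rho}(\x)\ne f^{-\rho}(\x)\bigr]\le\sigma\rho\qquad\text{for all }\rho\ge0 .
\]
\end{definition}

\begin{definition}[Strictly Subexponential Distributions]
A distribution $\D$ over $\R^d$ is \emph{$\gamma$-strictly subexponential} with parameters $\alpha,\beta$, where $\alpha,\beta,\gamma>0$, if
\[
\pr_{\x\sim\D}\bigl[|\w\cdot\x|\ge r\bigr]\le\alpha\exp(-\beta r^{1+\gamma})\qquad\text{for all unit vectors }\w\text{ and all }r\ge0 .
\]
\end{definition}

Taking $r=0$ shows that $\alpha\ge1$. Throughout, $C_0:=10\,\alpha\max\{1,1/\beta\}$.

\section{Main Result}

We work under the hypotheses of \cite[Assumption 3.1]{KSV26}.

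\begin{assumption}[Valid Instances]\label{ass}
The class $\F$ and the distribution $\D$ over $\R^d$ satisfy the following, where $1\le k\le d$.
\begin{enumerate}
\item Each $f\in\F$ can be written as $f(\x)=F(\mW\x)$ for some $F:\R^k\to\{\pm1\}$ and some $\mW\in\R^{k\times d}$ with orthonormal rows.
\item The boundary of each $f\in\F$ is $\sigma$-smooth under $\D$.
\item $\D$ is $\gamma$-strictly subexponential with parameters $\alpha,\beta$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Main Theorem, restated]\label{thm:main}
Under Assumption~\ref{ass}, for all $\eps\in(0,1)$ and $s\ge1$, every $f\in\F$ has $(\eps,s)$-sandwiching polynomials $\pdown,\pup$ of degree at most $\ell$, where
\begin{equation}\label{eq:degree}
\ell\le s^{1/\gamma}\left(\frac{C\sigma\,\bigl(k+\log(s/\eps)\bigr)}{(\eps/2)^s}\right)^{1+1/\gamma}
\end{equation}
and $C$ depends only on $\alpha$ and $\beta$. Moreover, $\|\pdown\|_\coef$ and $\|\pup\|_\coef$ are at most $B=(5d)^\ell$.
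\end{theorem}

Since $s^{1/\gamma}\le s^{1+1/\gamma}$, this implies Theorem~\ref{thm:intro} and \eqref{eq:ksv}. The value $\log B=\ell\log(5d)$ is within the bound $\widetilde O(\ell)\cdot\mathrm{poly}(\log d)$ of \cite{KSV26}.

\subsection{Upper Polynomials for Arbitrary Sets}

The following lemma contains the whole construction. It involves no distribution and assumes nothing about the set. We state it at a fixed scale and rescale later.

\begin{lemma}\label{lem:set}
Let $R\ge8$ be an integer, let $n\ge3k$ be an even integer, and let $\ell=10Rn$. For every $A\subseteq\R^k$ there is a polynomial $P_A$ of degree at most $\ell$ such that, for all $\vu\in\R^k$,
\[
\ind\{\vu\in A\}\;\le\;P_A(\vu)\;\le\;\ind\{\dist(\vu,A)<16\}+2^{3k-n}+2\left(\frac{\|\vu\|}{R}\right)^{\ell}.
\]
\end{lemma}

\begin{proof}
Let $N=10R$ and truncate the series of $(\sin t)/t$:
\[
h(t)=\sum_{0\le j<N/2}\frac{(-1)^j\,t^{2j}}{(2j+1)!}.
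\]
For $t\in[0,1]$ the terms alternate in sign and decrease in size, so $h(t)\ge1-t^2/6\ge1/2$. Also, $t\,h(t)$ is the Taylor polynomial of $\sin t$ of degree $N-1$. Taylor's theorem and $N!\ge(N/e)^N\ge(3R)^N$ therefore give
\begin{equation}\label{eq:taylor}
|t\,h(t)|\le1+\frac{t^N}{N!}\le1+\left(\frac{t}{3R}\right)^N\qquad\text{for all }t\ge0 .
\end{equation}

Define the kernel, its normalization, and the domain of integration by
\[
K(\z)=h(\|\z\|)^n,\qquad Z=\int_{\B_8}K(\z)\,d\z,\qquad U=\bigcup_{\va\in A\cap\B_R}(\va+\B_8).
\]
Since $h$ is an even polynomial and $n$ is even, $K$ is a nonnegative polynomial of degree at most $Nn=\ell$. It is at least $2^{-n}$ on $\B_1$, so $Z\ge2^{-n}\vol(\B_1)$. The set $U$ is open and lies in $\B_{2R}$. We take
\begin{equation}\label{eq:formula}
\boxed{\;P_A(\vu)=\frac1Z\int_UK(\vu-\y)\,d\y+\left(\frac{\|\vu\|}{R}\right)^{\ell}\;}
\end{equation}
which is a polynomial in $\vu$ of degree at most $\ell$, because $U$ is bounded and $\ell$ is even.

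\emph{Lower bound.} Both terms of \eqref{eq:formula} are nonnegative. Let $\vu\in A$. If $\|\vu\|<R$, then $\vu+\B_8\subseteq U$ and the first term is at least $1$. Otherwise, the second term is at least $1$.

\emph{Upper bound.} We split the first term according to the distance from $\y$ to $\vu$.
\begin{itemize}
\item The points $\y\in U$ with $\|\vu-\y\|<8$ contribute at most $1$, by the definition of $Z$. There are no such points unless $\dist(\vu,A)<16$.
\item For the other points, let $M=\max\{1,\|\vu\|/R\}$. Each $\y\in U$ has $\|\vu-\y\|\le\|\vu\|+2R\le3RM$, so \eqref{eq:taylor} gives $K(\vu-\y)\le(2M^N/\|\vu-\y\|)^n$. Integrating in polar coordinates, these points contribute at most
\[
\frac{2^nM^\ell}{Z}\int_{\|\z\|\ge8}\frac{d\z}{\|\z\|^n}
=\frac{2^nM^\ell}{Z}\cdot\frac{k\vol(\B_1)\,8^{k-n}}{n-k}
\le2^{3k-n}M^\ell
\le2^{3k-n}+\left(\frac{\|\vu\|}{R}\right)^{\ell},
\]
where we used $Z\ge2^{-n}\vol(\B_1)$ and $n\ge3k$.
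\end{itemize}
Adding the second term of \eqref{eq:formula} completes the proof.
\end{proof}

\subsection{Concepts with Low Intrinsic Dimension}

To average the last term in Lemma~\ref{lem:set}, we need a moment bound. The argument is standard (see, e.g., \cite{Ver18}).

\begin{lemma}\label{lem:moment}
Let $\D$ and $\mW$ be as in Assumption~\ref{ass}. For every real $m\ge k$,
\[
\Bigl(\E_{\x\sim\D}\|\mW\x\|^m\Bigr)^{1/m}\le C_0\,m^{1/(1+\gamma)}.
\]
\end{lemma}

\begin{proof}
Let $\theta=1/(1+\gamma)$. For a unit vector $\w$, integrating the tail bound gives
\[
\E|\w\cdot\x|^m\le\alpha\int_0^\infty mr^{m-1}e^{-\beta r^{1+\gamma}}dr=\alpha\beta^{-\theta m}\,\Gamma(1+\theta m)\le\alpha\,(m/\beta)^{\theta m},
\]
since $\Gamma(1+\theta m)\le\Gamma(1+m)^\theta$ by log-convexity, and $\Gamma(1+m)\le m^m$ for $m\ge1$.

Let $V$ be a maximal $\frac12$-separated set of unit vectors in $\R^k$. The open balls of radius $\frac14$ around its points are disjoint and lie in $\B_{5/4}$, so $|V|\le5^k\le5^m$. By maximality, $\|\vu\|\le2\max_{\vv\in V}|\vv\cdot\vu|$ for every $\vu$. Each $\mW^\top\vv$ is a unit vector, so
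\[
\E\|\mW\x\|^m\le2^m\sum_{\vv\in V}\E|(\mW^\top\vv)\cdot\x|^m\le10^m\alpha\,(m/\beta)^{\theta m}\le(C_0\,m^\theta)^m.\qedhere
\]
\end{proof}

The theorem now follows by applying Lemma~\ref{lem:set} to the two label classes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f(\x)=F(\mW\x)$. Let $n$ be the least even integer with $n\ge3k+\log_2(24s/\eps)$, and set
\[
\rho=\frac{(\eps/2)^s}{2\sigma},\qquad
R=\left\lceil\left(\frac{32C_0}{\rho}\right)^{1+1/\gamma}(10ns)^{1/\gamma}\right\rceil,\qquad
\ell=10Rn .
\]
Then $R\ge16/\rho\ge8$, and $\ell\le2s^{1/\gamma}(320C_0n/\rho)^{1+1/\gamma}$, which gives \eqref{eq:degree}. Write $\vu=\vu(\x)=16\mW\x/\rho$ and $A_\pm=\{\va\in\R^k:F(\rho\va/16)=\pm1\}$, so that $f(\x)=\pm1$ exactly when $\vu\in A_\pm$. Define
\[
\pup(\x)=2P_{A_+}(\vu)-1,\qquad\pdown(\x)=1-2P_{A_-}(\vu).
\]
These have degree at most $\ell$, and the lower bound in Lemma~\ref{lem:set} gives $\pdown\le f\le\pup$ everywhere.

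\emph{Error.} Suppose that $\va\in A_\pm$ and $\|\va-\vu\|<16$. Then $\z=\frac{\rho}{16}\mW^\top(\va-\vu)$ satisfies $\|\z\|<\rho$ and $\vu(\x+\z)=\va$, so $f^{\pm\rho}(\x)=\pm1$. Hence $\ind\{\dist(\vu,A_\pm)<16\}\le(1\pm f^{\pm\rho}(\x))/2$, and the upper bound in Lemma~\ref{lem:set} gives
\begin{equation}\label{eq:gap}
0\le\pup(\x)-\pdown(\x)\le\bigl(f^{+\rho}(\x)-f^{-\rho}(\x)\bigr)+4\cdot2^{3k-n}+8\left(\frac{\|\vu\|}{R}\right)^\ell .
\end{equation}
By boundary smoothness and the inequality $2^{-t}\le1-t/2$ on $[0,1]$,
\[
\|f^{+\rho}-f^{-\rho}\|_{\D,s}\le2(\sigma\rho)^{1/s}=2^{-1/s}\eps\le\eps-\frac{\eps}{2s}.
\]
By Lemma~\ref{lem:moment} with $m=\ell s$ and the choice of $R$,
\[
\left\|\left(\frac{\|\vu\|}{R}\right)^\ell\right\|_{\D,s}\le\left(\frac{16C_0\,(10Rns)^{1/(1+\gamma)}}{\rho R}\right)^\ell\le2^{-\ell}.
\]
Finally, $2^{-\ell}\le2^{3k-n}\le\eps/(24s)$. The triangle inequality applied to \eqref{eq:gap} yields
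\[
\|\pup-\pdown\|_{\D,s}\le\eps-\frac{\eps}{2s}+(4+8)\cdot\frac{\eps}{24s}=\eps .
\]

\emph{Coefficients.} We read these off from \eqref{eq:formula}, viewing every expression as a polynomial in $\x$. Fix $\y\in\B_{2R}$. Each of the $k$ coordinates of $\vu-\y$ has coefficient norm at most $16\sqrt d/\rho+2R\le3R\sqrt d$. So $\|\vu-\y\|^2$ has coefficient norm at most $(3Rd)^2$, and
\[
\|K(\vu-\y)\|_\coef\le\Biggl(\sum_{0\le j<5R}\frac{(3Rd)^{2j}}{(2j+1)!}\Biggr)^n\le\bigl(d^{10R}e^{3R}\bigr)^n\le(2d)^\ell .
\]
Since $\vol(U)/Z\le(2R)^k2^n\le2^\ell$, the first term of \eqref{eq:formula} has coefficient norm at most $(4d)^\ell$. Taking $\y=0$ above shows that the second has coefficient norm at most $(3d)^\ell$. As $\ell\ge8$, both $\|\pup\|_\coef$ and $\|\pdown\|_\coef$ are at most $1+4(4d)^\ell\le(5d)^\ell$.
\end{proof}

\section{Sandwiching Degree Bounds for Specific Concept Classes}

The standard Gaussian is $1$-strictly subexponential. For constant $s$, Theorem~\ref{thm:main} therefore gives $\ell(\eps,s)=\widetilde O(\sigma^2k^2/\eps^{2s})$. Table~\ref{tab} follows by inserting the known values of $\sigma$ below, which play no part in the proof of the theorem.

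\begin{fact}[{\cite[Section 4]{KSV26}, \cite{CKK24}}]
Under the standard Gaussian, and for $k\ge2$, one may take
\begin{itemize}
\item $\sigma=O(\sqrt{\log k})$ for intersections of $k$ halfspaces;
\item $\sigma=O(k)$ for arbitrary functions of $k$ halfspaces;
\item $\sigma=O(k\log k)$ for convex sets of intrinsic dimension $k$;
\item $\sigma=O(q^3k)$ for degree-$q$ PTFs of intrinsic dimension $k$.
\end{itemize}
\end{fact}

For $s=1$, the resulting dependence on $\eps$ is optimal up to logarithmic factors, since a single Gaussian halfspace already requires sandwiching degree $\Omega(1/\eps^2)$ (see \cite[Section 1.1]{DK26} and the references there).

\begin{thebibliography}{GOWZ10}

\bibitem[Baz09]{Baz09}
L.~Bazzi. Polylogarithmic independence can fool DNF formulas. \emph{SIAM Journal on Computing}, 2009.

\bibitem[BBGK18]{BBGK18}
S.~Ben-David, A.~Bouland, A.~Garg, and R.~Kothari. Classical lower bounds from quantum upper bounds. In \emph{FOCS}, 2018.

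\bibitem[BLY09]{BLY09}
I.~Ben-Eliezer, S.~Lovett, and A.~Yadin. Polynomial threshold functions: Structure, approximation and pseudorandomness. arXiv:0911.3473, 2009.

\bibitem[CKK+24]{CKK24}
G.~Chandrasekaran, A.~R. Klivans, V.~Kontonis, K.~Stavropoulos, and A.~Vasilyan. Efficient discrepancy testing for learning with distribution shift. In \emph{NeurIPS}, 2024.

\bibitem[CKLS25]{CKLS25}
G.~Chandrasekaran, A.~R. Klivans, L.~L. Lee, and K.~Stavropoulos. Learning neural networks with distribution shift: Efficiently certifiable guarantees. In \emph{ICLR}, 2025.

\bibitem[DGJ+10]{DGJ10}
I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~Servedio, and E.~Viola. Bounded independence fools halfspaces. \emph{SIAM Journal on Computing}, 2010.

\bibitem[DIKL26]{DIKL26}
I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and S.~Liu. Testable learning of general halfspaces under Massart noise. arXiv:2602.22300, 2026.

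\bibitem[DK26]{DK26}
I.~Diakonikolas and D.~M. Kane. Near-optimal independence for fooling Gaussian PTFs. arXiv:2612.47788, 2026.

\bibitem[DKN10]{DKN10}
I.~Diakonikolas, D.~M. Kane, and J.~Nelson. Bounded independence fools degree-2 threshold functions. In \emph{FOCS}, 2010.

\bibitem[GKK23]{GKK23}
A.~Gollakota, A.~R. Klivans, and P.~K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In \emph{STOC}, 2023.

\bibitem[GOWZ10]{GOWZ10}
P.~Gopalan, R.~O'Donnell, Y.~Wu, and D.~Zuckerman. Fooling functions of halfspaces under product distributions. In \emph{CCC}, 2010.

\bibitem[GSSV24]{GSSV24}
S.~Goel, A.~Shetty, K.~Stavropoulos, and A.~Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. In \emph{NeurIPS}, 2024.

\bibitem[Jac30]{Jac30}
D.~Jackson. \emph{The Theory of Approximation}. AMS Colloquium Publications, vol.~11, 1930.

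\bibitem[KSV26]{KSV26}
A.~R. Klivans, K.~Stavropoulos, and A.~Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178, 2026.

\bibitem[NS64]{NS64}
D.~J. Newman and H.~S. Shapiro. Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, Birkh\"auser, 1964.

\bibitem[Ver18]{Ver18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
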